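# Short Proofs of Two Reductions in Optimization over Tail Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mottet and Lam (2017) bound extremal performance measures by means of two reductions. The first turns a shape-constrained problem over tail distributions into a family of moment problems. The second turns a moment problem on the half-line into a solvable, compactly supported problem with one slack variable. We give short, self-contained proofs of both. The first follows from a recursion of tail integrals, with no integration by parts. The second follows from computing the closure of one finite-dimensional cone. As printed, both theorems fail in certain degenerate cases, for which we give counterexamples and corrections. Apart from these corrections we assume nothing beyond the original hypotheses, and we weaken several of them.

## 1. Introduction

The subject of this paper is the worst-case problem

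$$\sup_F \int h\,dF\quad\text{subject to}\quad F\in\mathcal U,\tag{1}$$

where $F$ is the part of a distribution lying above a threshold. The set $\mathcal U$ prescribes bounds on some moments, bounds on some derivatives at the threshold, and monotonicity of one derivative. Mottet and Lam (2017), henceforth ML, proposed (1) as a nonparametric alternative to extreme value theory. Their method rests on two results. Their Theorem 2 removes the shape constraint, and their Theorem 5 removes the unbounded support.

We reprove both results. First, ML derive Theorem 2 from a lemma on signs, three propositions built on integration by parts, and a chain of intermediate programs. We use instead that, up to sign, each derivative of the tail is the tail integral of the next. Tonelli's theorem then converts the objective and all the constraints at once, and no boundary terms arise.

Second, their proof of Theorem 5 invokes strong duality for three different programs and Winkler's (1988) description of the extreme points of moment sets. It then follows all the atoms and weights of a maximizing sequence along nested subsequences, with a case analysis for the escaping part. We show by one separation argument that the optimal value can be read off a closed cone. Each assertion of the theorem is then a feature of that cone:

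- a redundant constraint is a line in it;
- the slack variable is the one ray added by taking the closure;
- solvability is closedness.

The one substantive correction concerns Theorem 5. It deletes redundant constraints only once, although a deletion can make a further constraint redundant, and its conclusion can then be false (Example 1). We add the condition that the original proof uses at this point. The other corrections concern the reading of the Slater condition and the behavior at the threshold (Examples 2 and 3).

Our ingredients are classical. The mixture representation of multiply monotone functions is due to Williamson (1956); see Lefèvre and Loisel (2013) for its probabilistic form and Popescu (2005) for the use of mixtures in moment bounds. Our first proof is an economical version of that route. Lam and Mottet (2017) and Bai et al. (2023) treat (1) for monotone or convex densities. The sufficiency of finitely supported measures, and the proof of it that we include, go back to Richter (1957); see also Bayer and Teichmann (2006) and di Dio and Schmüdgen (2018).

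The geometric view of moment problems, including mass at infinity, is developed in Karlin and Studden (1966); see also Kemperman (1968). Obtaining solvability from a closed moment cone is standard in semi-infinite programming (Glashoff 1979, Goberna and López 1998, Shapiro 2001). Huang et al. (2022) describe the closure of the cone for polynomial moments by homogenizing onto a sphere. We normalize the vector of integrands instead of the variable, which accommodates functions that are only semicontinuous. None of these results is assumed below.

Section 2 sets out the formulation. Section 3 states the two theorems, Section 4 shows that the corrections are needed, and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2. The Formulation and Its Conventions

Write $\mathbb R^+=[0,\infty)$. Inequalities, maxima, and upper and lower limits of vectors are coordinatewise. The *cone generated* by a set $S$, written $\operatorname{cone}S$, consists of the finite nonnegative combinations of its elements. Integrals may be infinite but must be well defined. A program is *consistent* if it has a feasible point and *solvable* if it has an optimal one. An inconsistent program has value $-\infty$.

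*Shape classes.* Fix $a\in\mathbb R$ and an integer $D\ge1$. Let $\overline{\mathcal Q}^D$ consist of the bounded, continuous, nondecreasing functions $F$ on $[a,\infty)$ with $F(a)=0$ that have, on $(a,\infty)$, continuous derivatives up to order $D-1$ and a finite monotone right derivative $F_+^{(D)}$. Derivatives at $a$ are limits from the right and may be infinite. Let $\mathcal Q^D$ be the subclass on which they are finite. ML's proofs also use continuity and $F(a)=0$. They require finiteness at $a$ in one definition and omit it in another, so we treat both classes.

*The shape-constrained program.* Given a finite set $\mathcal J_1$, a set $\mathcal J_2\subset\{1,\dots,D\}$ and real bounds, consider

$$\begin{array}{lll}
\sup_F & \int h\,dF\\
\text{subject to} & \int g_j\,dF\le\gamma_{j,1}, & j\in\mathcal J_1,\\
& \underline\gamma_{j,2}\le(-1)^{j+1}F_+^{(j)}(a)\le\overline\gamma_{j,2}, & j\in\mathcal J_2,\\
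& F\in\mathcal Q^D.
\end{array}\tag{2}$$

As in ML, the first group of constraints always includes bounds on the total mass $\int dF$.

*Tools.* Besides basic integration theory we use three textbook facts on convexity (see, e.g., Rockafellar 1970, Sections 11, 17 and 24).

- If a point $v$ lies outside a convex cone in $\mathbb R^d$ containing $0$, then some $y\ne0$ satisfies $y\cdot v\le0\le y\cdot w$ for every $w$ in the cone.
- The convex hull of a compact subset of $\mathbb R^d$ is compact.
- A continuous function with a finite monotone right derivative is convex or concave. Hence it is the integral of that derivative, and the derivative is right-continuous.

Both proofs use the following consequence of the first fact.

**Lemma 1 (Richter).** *Let $\mu$ be a $\sigma$-finite measure on $X$, let $f:X\to\mathbb R^d$ be measurable, and suppose $\int f\,d\mu\le c\in\mathbb R^d$. Then $\int f\,d\nu\le c$ for some finitely supported finite measure $\nu$ on $X$.*

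*Proof of Lemma 1.* If a coordinate $f_k$ has integral $-\infty$, replace it by a larger integrable function with integral at most $c_k$, which exists by monotone convergence. It now suffices to show that $m=\int f\,d\mu$ lies in $\operatorname{cone}f(X)$.

We use induction on the dimension of $L=\operatorname{span}f(X)$, dimension $0$ being trivial. If $m\notin\operatorname{cone}f(X)$, separation within $L$ gives $y\in L\setminus\{0\}$ with $y\cdot f\ge0$ and $y\cdot m\le0$. Thus $y\cdot f=0$ almost everywhere. Restricting to $X'=\{y\cdot f=0\}$ preserves $m$ and lowers the dimension, so $m\in\operatorname{cone}f(X')$, a contradiction. ∎

Apply the lemma to the constraint functions together with the negative of the objective function. It shows that restricting a moment problem to finitely supported measures does not change its value.

## 3. Results on the Two Reductions

### 3.1. Reduction to Moment Problems via Iterated Tail Integrals

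For $g$ defined on $[a,\infty)$, put

$$g^{[D]}(u)=\int_0^u g(a+x)\frac{(u-x)^{D-1}}{(D-1)!}\,dx.$$

By Cauchy's formula for repeated integration, this is the $D$-fold antiderivative that ML write as $(g\circ u_a)^{(-D)}$.

**Assumption 1.** *Each of $h$ and $g_j$, $j\in\mathcal J_1$, is locally integrable on $[a,\infty)$ and is bounded above or bounded below.*

**Theorem 1 (Moment Reformulation; ML, Theorem 2).** *Let Assumption 1 hold. Fix any $J\in\{0,\dots,D\}$ and define*

$$H(u)=u^{J-D}h^{[D]}(u),\qquad G_{j,1}(u)=u^{J-D}g_j^{[D]}(u),\qquad G_{j,2}(u)=\frac{u^{J-j}}{(D-j)!}.$$

*Then (2), posed over either $\mathcal Q^D$ or $\overline{\mathcal Q}^D$, has the same value as*

$$\begin{array}{lll}
\sup_P & \int H\,dP\\
\text{subject to} & \int G_{j,1}\,dP\le\gamma_{j,1}, & j\in\mathcal J_1,\\
& \underline\gamma_{j,2}\le\int G_{j,2}\,dP\le\overline\gamma_{j,2}, & j\in\mathcal J_2,\\
& P\text{ a finite measure on }(0,\infty).
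\end{array}\tag{3}$$

*If $P^*$ solves (3), then*

$$F^*(a+x)=\frac1{D!}\int u^J\Big(1-(1-x/u)_+^D\Big)\,dP^*(u),\qquad x\ge0,\tag{4}$$

*solves (2) over $\overline{\mathcal Q}^D$. It lies in $\mathcal Q^D$, and so solves (2) there too, if and only if $\int u^{J-D}dP^*<\infty$.*

The last condition holds whenever $J=D$, or $D\in\mathcal J_2$, or $P^*$ has finite support. If (3) is solvable with a finite value, Lemma 1 supplies a solution with finite support. Theorem 1 is proved in Appendix EC.1.

### 3.2. Reduction to Compact Support via a Closed Cone

Now let $H$ and $G_j$ be arbitrary real measurable functions on $\mathbb R^+$, with $j$ ranging over a finite set $\mathcal J$. Let $Z^*$ be the value of

$$\sup_P\int H\,dP\quad\text{subject to}\quad\int G_j\,dP\le\gamma_j\ \ (j\in\mathcal J),\quad P\text{ a finite measure on }\mathbb R^+.\tag{5}$$

The following Slater condition is ML's standing assumption for this reduction.

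**Assumption 2.** *The constraints of (5) consist of inequalities indexed by a set $I$ and equalities $\int G_j\,dP=\gamma_j$ indexed by a set $E$, each equality being written as two opposite inequalities. Some feasible $P^\circ$ satisfies the inequalities in $I$ strictly. The vector $(\gamma_j)_{j\in E}$ is interior to the set of vectors $(\int G_j\,dP)_{j\in E}$ in $\mathbb R^E$ attained by finite measures.*

For $K\subset\mathcal J$, call $i\in K$ *redundant in $K$* if there is a sequence $u_n\to\infty$ with $G_i(u_n)\neq0$ and

$$\limsup_n\frac{H(u_n)}{|G_i(u_n)|}\ge0,\qquad\limsup_n\frac{G_j(u_n)}{|G_i(u_n)|}\le0\quad\text{for all }j\in K.\tag{6}$$

From now on, $K$ is any set obtained from $\mathcal J$ by deleting, one at a time, indices that are redundant in the current set. ML take $K=\mathcal J\setminus\mathcal J(\infty)$, where $\mathcal J(\infty)$ is the set of indices redundant in $\mathcal J$. This is a special case, because an index stays redundant when others are deleted.

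**Assumption 3.** *There is $M\in K$ such that $G_M(u)\ne0$ for large $u$ and $\limsup_{u\to\infty}|G_j(u)/G_M(u)|<\infty$ for all $j\in K$.*

For this $M$, put $\lambda_M=\limsup_{u\to\infty}H(u)/|G_M(u)|$.

**Assumption 4.** *The limits $\lambda_{j,M}=\lim_{u\to\infty}G_j(u)/|G_M(u)|$ exist for all $j\in K$.*

**Assumption 5.** *$H$ is upper semicontinuous, and $G_j$ is lower semicontinuous for all $j\in K$.*

**Assumption 6.** *There is $p\in K$ with $G_p(u)>0$ for all $u\in\mathbb R^+$.*

**Theorem 2 (Slack Variable; ML, Theorem 5).** *Let (5) be consistent and let Assumption 2 hold.*

1. *If $K=\emptyset$ and $\sup H>0$, then $Z^*=\infty$.*
2. *If $K=\emptyset$ and $\sup H\le0$, then $Z^*=0$.*
3. *Let $K\ne\emptyset$ and let Assumption 3 hold.*

   *(a) If $\lambda_M=\infty$, then $Z^*=\infty$.*

   *(b) Suppose that $\lambda_M<\infty$, that Assumptions 4–6 hold, and that $M$ is not redundant in $K$. Then $Z^*$ is finite. With $N=\dim\operatorname{span}\{G_j:j\in K\}$, there is $C<\infty$ for which the following program is solvable and has value $Z^*$:*

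$$\begin{array}{ll}
\sup_{P,s} & \int H\,dP+\lambda_Ms\\
\text{subject to} & \int G_j\,dP+\lambda_{j,M}s\le\gamma_j,\quad j\in K,\\
& s\ge0,\quad\text{with }s=0\text{ and }\lambda_Ms=0\text{ if }\lambda_M=-\infty,\\
& P\text{ supported on at most }N\text{ points of }[0,C].
\end{array}\tag{7}$$

The requirement that $M$ not be redundant in $K$ is our correction. Under Assumption 4 it says exactly that

$$\lambda_M<0\quad\text{or}\quad\lambda_{j,M}>0\ \text{ for some }j\in K.\tag{8}$$

ML's proof uses (8) and infers it from $M\notin\mathcal J(\infty)$, which is not enough. The requirement is automatic in each of these cases:

- deletion is continued until no redundant index remains;
- $\mathcal J(\infty)=\emptyset$, as happens when all constraints are two-sided;
- $G_M$ is eventually positive.

In other respects Theorem 2 is stronger than the original. ML also assume that $G_M$ is eventually bounded away from zero, that $H$ and the $G_j$ are locally bounded, and that $\inf G_p>0$. Their bound on the number of atoms is $\dim\operatorname{span}(\{G_j:j\in K\}\cup\{1\})$, which is at least $N$. Theorem 2 is proved in Appendix EC.2.

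## 4. Examples

**Example 1 (One round of deletion is not enough).** In (5) take $\gamma_1=\gamma_2=\gamma_3=1$ and

$$G_1=1,\qquad G_2=-u,\qquad G_3=u^2\sin u,\qquad H=\sqrt u-u(1-\sin u).$$

Assumption 2 holds with $P^\circ=0$. Index 3 is redundant, as a sequence with $\sin u_n=-1$ shows. Index 1 is not, since $G_1>0$. Nor is index 2: the first condition in (6) forces $\sin u_n\to1$ along a subsequence, and there $G_3/|G_2|\to\infty$.

Thus $\mathcal J(\infty)=\{3\}$. With $M=2$ we have $\lambda_M=0$, $\lambda_{1,M}=0$ and $\lambda_{2,M}=-1$. Every hypothesis of ML's Theorem 5(3b) holds, so that theorem asserts $Z^*<\infty$. However, if $\sin u=1$, $\sin v=-1$ and $v\ge u^2$, then

$$P=\tfrac12\delta_u+\tfrac{u^2}{2v^2}\delta_v$$

is feasible and has objective at least $\frac12\sqrt u-1$. Hence $Z^*=\infty$. The cause is that index 2 becomes redundant once index 3 is deleted.

**Example 2 (The Slater measure must be feasible).** ML's wording of Assumption 2 does not say that $P^\circ$ satisfies the equalities. To see that it must, maximize $\int u\,dP$ subject to

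$$\int dP=1,\qquad\int(1+\min(u,1))\,dP\le1,\qquad\int u\,dP\le1.$$

The zero measure satisfies both inequalities strictly, the interior condition holds, and no index is redundant. Only $\delta_0$ is feasible, so $Z^*=0$. Yet with $G_M=u$, the pair $(P,s)=(\delta_0,1)$ has value $1$ in (7).

**Example 3 (Behavior at the threshold).** Let $D=1$ and $a=0$. ML pose (3) on $\mathbb R^+$ and remark that the integrands vanish at the origin. Mass at the origin must indeed be ignored. The constraints $\int dF=0$ and $F'_+(0)=1$ are inconsistent, but for $J=1$ their counterparts $\int u\,dP=0$ and $\int dP=1$ are met by $\delta_0$.

The last condition in Theorem 1 can also fail. Take $h=1$, $J=0$ and the single constraint $\int dF=1$. Every probability measure on $(0,\infty)$ solves (3). For the uniform distribution on $(0,1)$, formula (4) gives the density $-\log x$, which is infinite at the threshold.

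## 5. Conclusion

Both reductions of Mottet and Lam follow from Tonelli's theorem and finite-dimensional convexity. The shape constraint disappears because tail integrals can be iterated. The slack variable appears because closing the moment cone adds at most one ray. The same picture explains the correction to the second theorem: that description of the closure is guaranteed when the new ray creates no line in the cone.

# Appendix

## EC.1. Proofs for Section 3.1

By translation we take $a=0$. For a measure $Q$ on $(0,\infty)$ that is finite on each $(x,\infty)$ with $x>0$, define

$$\psi_k(x)=\int_{(x,\infty)}\frac{(u-x)^{D-k}}{(D-k)!}\,dQ(u),\qquad x\ge0,\quad 0\le k\le D.$$

By Tonelli's theorem,

$$\psi_D(x)=Q((x,\infty)),\qquad\psi_{k-1}(x)=\int_x^\infty\psi_k(t)\,dt\quad(1\le k\le D).\tag{EC.1}$$

The next lemma is the form of Williamson's representation that we need.

**Lemma 2.** *The members of $\overline{\mathcal Q}^D$ are exactly the functions $F=\psi_0(0)-\psi_0$ with $\int u^DdQ<\infty$. For these, $(-1)^{k+1}F_+^{(k)}=\psi_k$ on $\mathbb R^+$ for $1\le k\le D$.*

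*Proof of Lemma 2.* If $\int u^DdQ<\infty$, then $\psi_k(x)\le x^{-k}\int u^DdQ<\infty$ for $x>0$. Since $\psi_D$ is monotone and right-continuous, (EC.1) shows that $F\in\overline{\mathcal Q}^D$ with the stated derivatives. The values at $0$ follow by monotone convergence.

Conversely, let $F\in\overline{\mathcal Q}^D$. On $(0,\infty)$ put $\varphi_0=F(\infty)-F$ and $\varphi_k=(-1)^{k+1}F_+^{(k)}$, so that $\varphi_k$ is the right derivative of $-\varphi_{k-1}$. Suppose $k\ge1$ and $\varphi_k$ is monotone. Its limit at infinity is $0$, since otherwise $k$ integrations would make $F$ unbounded. So $\varphi_k$ has constant sign, and $\varphi_{k-1}$ is monotone.

Descending from $k=D$, we find that every $\varphi_k$ has constant sign and vanishes at infinity. Hence $\varphi_{k-1}(x)=\int_x^\infty\varphi_k$, and all the $\varphi_k$ are nonnegative because $\varphi_0$ is. Thus $\varphi_D$ is right-continuous and decreases to $0$, so $\varphi_D(x)=Q((x,\infty))$ for some measure $Q$. The $\varphi_k$ satisfy the recursion (EC.1) and therefore equal the $\psi_k$. Letting $x\downarrow0$ in $\varphi_0=\psi_0$ gives $\int u^DdQ=D!\,F(\infty)<\infty$. ∎

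*Proof of Theorem 1.* Let $F$ and $Q$ be as in Lemma 2, and put $dP=u^{D-J}dQ$. Then $P$ ranges over all measures on $(0,\infty)$ with $\int u^JdP<\infty$, and $F$ is given in terms of $P$ by (4). Since $F$ has density $\psi_1$, each $g\in\{h\}\cup\{g_j:j\in\mathcal J_1\}$ satisfies

$$\int g\,dF=\int\!\!\int_0^u g(x)\frac{(u-x)^{D-1}}{(D-1)!}\,dx\,dQ(u)=\int u^{J-D}g^{[D]}(u)\,dP(u).$$

Here Tonelli's theorem is applied to $g^+$ and $g^-$, one of which is bounded and so contributes a finite amount. Also,

$$(-1)^{j+1}F_+^{(j)}(0)=\psi_j(0)=\int G_{j,2}\,dP.$$

The bound on $\int dF$ becomes a bound on $\int u^JdP$. Therefore (2) over $\overline{\mathcal Q}^D$ is exactly (3) without the requirement that $P$ be finite.

By Lemma 1, the value of this program is unchanged when $P$ is restricted to finite support. Such a $P$ is finite and gives $F\in\mathcal Q^D$. Hence the three values in the theorem agree, and a solution $P^*$ of (3) gives a solution $F^*$ over $\overline{\mathcal Q}^D$.

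Finally, $\psi_D(0)=\int u^{J-D}dP^*$. If this is finite, then so is every $\psi_k(0)$, because $u^{D-k}\le1+u^D$. ∎

## EC.2. Proofs for Section 3.2

Label the constraints so that $0\notin\mathcal J$, and put $G_0=-H$. In $\mathbb R^{\{0\}\cup K}$, with unit vectors $e_j$, let $V_K(u)=(G_j(u))_{j\in\{0\}\cup K}$. Let $\mathcal C_K$ be the closure of the cone generated by all the $e_j$ and all the $V_K(u)$, $u\in\mathbb R^+$. Write $\gamma_K=(\gamma_j)_{j\in K}$.

**Lemma 3.** *Under Assumption 2, $Z^*=\sup\{z:(-z,\gamma_K)\in\mathcal C_K\}$.*

*Proof of Lemma 3. Step 1: the case $K=\mathcal J$.* Lemma 1 gives "$\le$". For "$\ge$" we use the usual multiplier argument (Luenberger 1969, Chapter 8).

Let $z>Z^*$ be real, and keep only the coordinates in $\{0\}\cup I\cup E$. No feasible measure has objective $z$ or more. So $(-z,\gamma)$ lies outside the cone generated by the vectors $(G_j(u))_j$ and the $e_j$ with $j\in\{0\}\cup I$. Separation gives $y\ne0$, with $y_j\ge0$ for $j\in\{0\}\cup I$, such that

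$$\sum_{j\in I\cup E}y_jG_j\ge y_0H\ \text{ on }\mathbb R^+,\qquad\sum_{j\in I\cup E}y_j\gamma_j\le y_0z.$$

Suppose $y_0=0$. Then

$$0\le\sum y_j\int G_j\,dP^\circ\le\sum y_j\gamma_j\le0,$$

and strict feasibility forces $y_I=0$. The linear form $y_E$ is then nonnegative on the attainable vectors of Assumption 2 and vanishes at the interior point $\gamma_E$. So $y_E=0$, a contradiction.

We may thus take $y_0=1$. Replace each negative $y_j$, $j\in E$, by the weight $|y_j|$ on the opposite inequality. This gives $y\ge0$ in $\mathbb R^{\{0\}\cup\mathcal J}$ with $y\cdot V_{\mathcal J}\ge0$ and $y\cdot(-z,\gamma_{\mathcal J})\le0$. The form $y$ is nonnegative on $\mathcal C_{\mathcal J}$, so $(-z',\gamma_{\mathcal J})\in\mathcal C_{\mathcal J}$ implies $z'\le z$.

*Step 2: deleting an index.* Let $i$ be redundant in $K$, and put $v_n=V_K(u_n)/|G_i(u_n)|$ with $u_n$ as in (6). The $i$th coordinate of $v_n$ is $\pm1$, hence eventually $-1$. Along a subsequence we therefore have $\limsup v_n\le-e_i$. The vectors $\max(v_n,-e_i)$ lie in $\mathcal C_K$ and converge to $-e_i$. So $\mathcal C_K$ contains the line $\mathbb Re_i$, and consequently $\mathcal C_K=\mathcal C_{K\setminus\{i\}}\times\mathbb R$. Deleting $i$ leaves the supremum unchanged. ∎

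We now drop the subscript from $V_K$. Under the hypotheses of part 3(b), define

$$V(\infty)=\begin{cases}\big(-\lambda_M,(\lambda_{j,M})_{j\in K}\big)&\text{if }\lambda_M>-\infty,\\ e_0&\text{if }\lambda_M=-\infty.\end{cases}$$

Condition (8) says that $V(\infty)$ has a positive coordinate.

**Lemma 4.** *Under the hypotheses of part 3(b), $\mathcal C_K$ equals the cone $\mathcal D$ generated by the $e_j$ and the $V(u)$, $u\in[0,\infty]$. Moreover, $-e_0\notin\mathcal D$.*

*Proof of Lemma 4.* We have $\mathcal D\subset\mathcal C_K$, because $V(\infty)$ is either $e_0$ or a limit of vectors $V(u_n)/|G_M(u_n)|$.

No nontrivial nonnegative combination of the generators of $\mathcal D$ vanishes. Indeed, coordinate $p$ is nonnegative on every generator and positive on $V(u)$ for $u<\infty$, so those vectors cannot occur. A positive coordinate of $V(\infty)$ then excludes $V(\infty)$, and the $e_j$ are linearly independent. In particular, $-e_0\notin\mathcal D$.

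Let $B$ be the closure of the set consisting of the $e_j$ and the unit vectors $V(u)/\|V(u)\|$, $u\in\mathbb R^+$. We claim that $B\subset\mathcal D$. Let $b=\lim V(u_n)/\|V(u_n)\|$, where we may assume $u_n\to u\in[0,\infty]$. If $u=\infty$ and $\lambda_M=-\infty$, then $b=e_0$. Otherwise put $w_n=1$ if $u<\infty$ and $w_n=|G_M(u_n)|$ if $u=\infty$. By semicontinuity in the first case and by the definition of $V(\infty)$ in the second,

$$\liminf_n V(u_n)/w_n\ge V(u).$$

Since $V(u)$ has a positive coordinate, the numbers $t_n=w_n/\|V(u_n)\|$ are bounded. Along a subsequence $t_n\to t\ge0$, and then $b=\lim t_nV(u_n)/w_n\ge tV(u)$. This proves the claim.

The convex hull of $B$ is compact, and it misses the origin by the two preceding paragraphs. Hence $\operatorname{cone}B$ is closed: if $r_nc_n$ converges with $r_n\ge0$ and $c_n\in\operatorname{conv}B$, then $r_n$ is bounded, and $(r_n,c_n)$ has a convergent subsequence. It follows that $\mathcal C_K\subset\operatorname{cone}B\subset\mathcal D$. ∎

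*Proof of Theorem 2.* By consistency and Lemma 1 there is a finitely supported feasible measure. So $Z^*>-\infty$, and $(-z,\gamma_K)\in\mathcal C_K$ for some $z$.

*Parts 1 and 2.* The cone $\mathcal C_\emptyset$ is $\mathbb R$ if $\sup H>0$ and is $\mathbb R^+$ otherwise. Apply Lemma 3.

*Part 3(a).* Choose $u_n\to\infty$ with $H(u_n)/|G_M(u_n)|\to\infty$. By Assumption 3, $V(u_n)/H(u_n)\to-e_0$. So $-e_0\in\mathcal C_K$, and Lemma 3 gives $Z^*=\infty$.

*Part 3(b).* By Lemmas 3 and 4, the cone $\mathcal D$ is closed and

$$Z^*=\sup\{z:(-z,\gamma_K)\in\mathcal D\}.$$

The supremum is finite, since otherwise $-e_0=\lim_{z\to\infty}(-z,\gamma_K)/z$ would lie in $\mathcal D$. It is attained because $\mathcal D$ is closed.

By the definition of $\mathcal D$, we have $(-z,\gamma_K)\in\mathcal D$ exactly when some pair $(P,s)$, with $P$ finitely supported, satisfies the first two constraints of (7) and has objective at least $z$. Thus $Z^*$ is the maximum of the objective over such pairs.

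Choose a maximizing pair in which $P$ has as few atoms $x_1,\dots,x_m$ as possible. Suppose that some $\alpha\ne0$ satisfies $\sum_i\alpha_iG_j(x_i)=0$ for all $j\in K$, and choose its sign so that $\sum_i\alpha_iH(x_i)\ge0$. Some $\alpha_i$ is negative, since $G_p>0$. Add $\theta\alpha$ to the weights of $P$, increasing $\theta$ from $0$ until a weight vanishes. This produces a maximizing pair with fewer atoms, a contradiction.

Hence the vectors $(G_j(x_i))_{j\in K}$ are linearly independent, and $m\le N$. Taking $C=\max\{0,x_1,\dots,x_m\}$ completes the proof. ∎
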